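\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pna}{\mathcal{PN}^{\mathcal A}}
\newcommand{\du}{\overline{\mathbf d}}
\newcommand{\dl}{\underline{\mathbf d}}
\newcommand{\uc}{\mathbf{u}}
\newcommand{\vc}{\mathbf{v}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Global Stabilization on Manifolds from One Scalar Output\\
for Systems with Three Independent Inputs}
\author{Claude}
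\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth control affine system on a manifold that is globally
asymptotically controllable to a compact set and has three pointwise linearly
independent input vector fields. We prove that it can be globally stabilized, in
the sample and hold sense of Clarke, Ledyaev, Sontag and Subbotin, by a
memoryless time invariant feedback that reads a single, suitably designed, smooth
scalar output. The feedback tolerates small sensor and actuator errors. Three
cannot be lowered to two: among sampled feedbacks that vanish at the origin and
tolerate small sensor errors, the integrator $\dot x=u$ on $\R^n$ has a
stabilizer based on one $C^1$ scalar output if and only if $n\ne 2$. Without
independence, but with asymptotic controllability by uniformly bounded controls,
$m$ outputs suffice for $m$ inputs and can be necessary.
\end{abstract}

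\section{Introduction}
\label{sec1}

The subject of this note is the control affine system
\begin{equation}\label{sys}
\dot x=f(x,u)=g_0(x)+u_1g_1(x)+\dots+u_mg_m(x),\qquad x\in\X,\quad u\in\R^m,
\end{equation}
where $g_0,\dots,g_m$ are smooth vector fields on a smooth $n$-dimensional
manifold $\X$. Our standing hypothesis is that (\ref{sys}) is globally
asymptotically controllable (GAC) to a nonempty compact set $\A\subseteq\X$.
Precise definitions are in Section \ref{sec2}.

Such a system often has no continuous stabilizer, because of Brockett's condition
or the topology of $\X$ (see \cite{B83,JM23,S99}). Clarke, Ledyaev, Sontag and
Subbotin (CLSS) proved in \cite{CLSS97} that a GAC system on $\R^n$ always has a
discontinuous one, if the control is sampled and held. Malisoff, Krichman and
Sontag \cite{MKS04} carried this over to manifolds. They embed $\X$ by a Whitney
embedding $h:\X\to\R^{2n+1}$, stabilize an extended system on $\R^{2n+1}$ by a
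feedback $K$, and so obtain a stabilizer of the form
\begin{equation}\label{fb}
u=K(h(x)).
\end{equation}
One can read (\ref{fb}) as a static output feedback with $2n+1$ smooth sensors.
An embedding identifies the state, which may be more than stabilization requires.
We therefore ask: \emph{if $h:\X\to\R^p$ must be smooth but need not be an
embedding, how small can $p$ be?}

For continuous $K$, little can be saved in general, since the integrator
$\dot x=u$ on $\R^n$ already needs $p=n$ (see Remark \ref{rkcont}). The general
discontinuous designs \cite{AB99,CLSS97,GPT09,MRS04,R02} read the whole state.
For linear plants and linear gains, the classical sufficient condition for
generic pole placement is $mp>n$ (see \cite{W92}). The usual way to work with few
outputs is to give the controller further resources. One generic output
determines the state from several samples \cite{A81}, and there are output
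stabilizers that use a clock and internal dynamics \cite{C94} or delayed
measurements \cite{K08}. The feedback (\ref{fb}) has neither memory nor a clock.

Our main result, Theorem \ref{main}, says that \emph{$p=1$ suffices whenever three
of the fields $g_1,\dots,g_m$ are linearly independent at every point}. There is
no restriction on $n$, on the topology of $\X$, or on the drift beyond GAC. The
function $K$ is a step function whose jumps accumulate only at $0$. The output
$h$ can be taken uniformly close to any prescribed proper continuous function
$h_0\ge0$ with zero set $\A$. As in \cite{MKS04,MRS04}, the closed loop tolerates
measurement errors that are small relative to the sampling intervals. We know of
no earlier result that stabilizes a general class of GAC systems through
(\ref{fb}) with a number of smooth outputs independent of $n$ and $m$. Theorem
\ref{plane} shows that Theorem \ref{main} fails with two independent inputs, even
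for the planar integrator. Theorem \ref{general} determines the worst case number
of outputs when independence is dropped and the system is GAC with bounded
controls.

It is tempting to take a piecewise constant stabilizer and let $h$ encode the
number of the piece. But a continuous $h$ passes through all intermediate numbers
between two neighboring pieces. The corresponding controls then act on thin walls,
which arbitrarily fast sampling cannot skip and in which the state may be
trapped. Our construction makes these walls harmless. We first write the
reciprocal of a control-Lyapunov function as a maximum of smooth functions, each
of which increases under one constant control. This step adapts the tubes of
Ancona and Bressan \cite{AB99} and is close to the patchy and piecewise smooth
Lyapunov functions of \cite{GPT09,LZ15}. We then show that a region using a third
control can be inserted between any two regions, provided the three vector fields
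are independent. To do so we corrugate the interface, borrowing from convex
integration \cite{G86} the idea of small, fast oscillations. Repeated insertions
leave only consecutively numbered regions in contact, and the numbering then
becomes a smooth function.

Section \ref{sec2} contains the definitions, and Section \ref{sec3} develops the
Lyapunov functions that we use. The main theorem is proved in Section \ref{sec4}.
Section \ref{sec5} applies it to the rigid body and to integrators, and proves the
planar obstruction. Section \ref{sec6} treats dependent inputs and lists what
remains open.

\section{Sampled Output Feedback on Manifolds}
\label{sec2}

Manifolds are second countable and without boundary, and smooth means $C^\infty$.
We fix a Riemannian metric on $\X$ and write $Fw$ for the derivative of a function
$w$ along a vector field $F$. We set $\Y=\X\setminus\A$. Following \cite{MKS04},
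$\pna$ denotes the collection of precompact open neighborhoods of $\A$.

\begin{definition}\label{gac}
The system (\ref{sys}) is \emph{GAC to $\A$} if a measurable control $\uc_\xi$ can
be assigned to each $\xi\in\X$ so that the corresponding solutions $x_\xi$ with
$x_\xi(0)=\xi$ satisfy the following.
\begin{enumerate}
\item Each $x_\xi$ is defined on $[0,\infty)$ and tends to $\A$.
\item For each $\mathcal E\in\pna$ there is $\Delta(\mathcal E)\in\pna$ such that
$x_\xi$ stays in $\mathcal E$ whenever $\xi\in\Delta(\mathcal E)$.
\item The essential supremum $\|\uc_\xi\|$ is bounded for $\xi$ in any compact set.
\end{enumerate}
If $\|\uc_\xi\|$ is bounded on all of $\X$, the system is \emph{GAC with bounded
controls}.
\end{definition}

This is the notion of \cite{CLSS97,MKS04}, with the usual understanding that the
same control provides both convergence and small overshoot.

An \emph{output feedback with $p$ outputs} is a pair $(h,K)$, where $h:\X\to\R^p$
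is continuous and $K:\R^p\to\R^m$ is locally bounded. A \emph{partition} $\pi$ is
a sequence $0=t_0<t_1<\cdots$ tending to $\infty$. We write $\du(\pi)$ and
$\dl(\pi)$ for the supremum and infimum of the numbers $t_{i+1}-t_i$. A
\emph{$\pi$-solution} with sensor errors $e_i\in\R^p$ and measurable actuator error
$\vc$ is a continuous solution of
\[
\dot x(t)=f\bigl(x(t),\,K(h(x(t_i))+e_i)+\vc(t)\bigr),\qquad t_i\le t<t_{i+1}.
\]
It is \emph{error free} if $\vc$ and all the $e_i$ vanish.

\begin{definition}\label{stab}
The pair $(h,K)$ \emph{s-stabilizes} (\ref{sys}) to $\A$ if there are compact sets
$\M(\cR_2)$, for $\cR_2\in\pna$, with these properties.
\begin{enumerate}
\item For all $\cR_1\subseteq\cR_2$ in $\pna$ there are $\delta,T>0$ such that, if
$\du(\pi)<\delta$, every error free $\pi$-solution starting in $\cR_2$ is defined on
$[0,\infty)$, stays in $\M(\cR_2)$, and lies in $\cR_1$ for $t\ge T$.
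\item Every $\mathcal E\in\pna$ contains $\M(\cR_2)$ for some $\cR_2\in\pna$.
\end{enumerate}
It also \emph{tolerates sensor errors} if $\delta$, $T$ and a number
$\kappa=\kappa(\cR_1,\cR_2)>0$ can be chosen so that 1.\ holds for all
$\pi$-solutions with $\sup_i|e_i|\le\kappa\,\dl(\pi)$ and $\vc=0$. It is
\emph{robust} if, in addition, every $\vc$ with $\|\vc\|\le\kappa$ is allowed.
\end{definition}

The bound $\kappa\,\dl(\pi)$ is the one used in \cite{MKS04,MRS04}. There the error
perturbs the state. When $h$ is smooth, such an error produces a sensor error of
at most comparable size on compact sets, so that case is covered as well.

\section{Lyapunov Families}
\label{sec3}

In this section $(u^j)_{j\in J}$ is a countable list of points of $\R^m$, and
$f_j=f(\cdot,u^j)$. It is convenient to use functions that \emph{increase} along
trajectories, since these can be given compact supports.

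\begin{definition}
A \emph{Lyapunov family} is a countable collection of smooth functions
$w:\Y\to[0,\infty)$, each carrying a \emph{label} $j(w)\in J$, whose supports are
locally finite in $\Y$ and which satisfies:
\begin{enumerate}
\item $V=\max_w w$ is positive on $\Y$, and $1/V$, extended by $0$ on $\A$, is
continuous and proper on $\X$.
\item $f_{j(w)}w>0$ on the set $E_w=\{x\in\Y:w(x)=V(x)\}$, for each member $w$.
\end{enumerate}
We call $w$ \emph{active} at the points of $E_w$. Two members are \emph{adjacent}
if they are active at a common point.
\end{definition}

\begin{lemma}\label{margin}
Given a Lyapunov family and a compact set $C\subseteq\Y$, the following hold for all
small $\ve>0$ and all $x\in C$. If $w(x)\ge V(x)-\ve$, then $f_{j(w)}w(x)>\ve$. If
$w(x)$ and $w'(x)$ are both at least $V(x)-\ve$, then $w$ and $w'$ are adjacent.
\end{lemma}

\begin{proof}
When $\ve<\min_CV$, only the finitely many members whose supports meet $C$ matter.
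For each of them, $\max\{V-w,f_{j(w)}w\}$ has a positive minimum on $C$. So does
$\max\{V-w,V-w'\}$ for each nonadjacent pair. Take $\ve$ below these minima.
\end{proof}

\begin{remark}\label{limit}
We will twice modify a Lyapunov family infinitely many times. Each modification
takes place in a compact subset of $\Y$ and changes $V$ as little as we wish, and
each compact subset of $\Y$ is affected only finitely often. We always arrange that
the $k$th modification changes $\log V$ by at most $2^{-k}$. The final collection
is then a Lyapunov family. Indeed, $V$ changes by a bounded factor, and near any
point of $\Y$ the final collection agrees with all sufficiently late ones.
\end{remark}

We use the standard chattering lemma (see \cite{G78}) in the following form. A
trajectory of (\ref{sys}) on a compact interval, whose control takes values in the
convex hull of a finite set, is a uniform limit of trajectories from the same
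initial state whose controls are piecewise constant with values in that set.

\begin{lemma}\label{exist}
If (\ref{sys}) is GAC to $\A$, there is a locally bounded function
$B:\X\to(0,\infty)$, independent of the list $(u^j)$, with the following property.
Let $D_j\subseteq\Y$, $j\in J$, be open. Assume that each point of $\Y$ has an open
neighborhood $O$ and a finite set $J'\subseteq J$ such that $O\subseteq D_j$ for all
$j\in J'$, and $\conv\{u^j:j\in J'\}$ contains the ball of radius $\sup_OB$ about
$0$. Then there is a Lyapunov family in which each member $w$ has compact support
in $D_{j(w)}$. If (\ref{sys}) is GAC with bounded controls, $B$ can be taken
constant.
\end{lemma}

\begin{proof}
We choose $N_k\in\pna$, $k\in\Z$, with $\overline{N_k}\subseteq N_{k+1}$,
$\bigcap N_k=\A$ and $\bigcup N_k=\X$, so that each point of $\overline{N_k}$ can be
steered into $N_{k-2}$, without leaving $N_{k+1}$, by a control bounded by
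$B_k=\sup\{\|\uc_\xi\|:\xi\in\overline{N_k}\}$. To do this, start from any $N_0$.
For $k=-1,-2,\dots$, take sets shrinking to $\A$ with
$\overline{N_k}\subseteq N_{k+1}\cap\Delta(N_{k+1})$. For $k=0,1,\dots$, note that
each $\uc_\xi$ steers a neighborhood of $\xi$ into $N_{k-2}$ within a compact set.
Cover $\overline{N_k}$ by finitely many such neighborhoods and take $N_{k+1}$ large
enough. Set
\[
S_k=\overline{N_k}\setminus N_{k-1},\qquad
G_k=N_{k+1}\setminus\overline{N_{k-3}},\qquad
T_k=N_{k-1}\setminus\overline{N_{k-3}}\subseteq S_{k-1}\cup S_{k-2}.
\]
The compact sets $S_k$ cover $\Y$, and the open sets $G_k$ are locally finite in
$\Y$. Let $B$ be any positive locally bounded function on $\X$ with $B\ge B_k$ on
$G_k$ for all $k$. One exists because $B_k$ is nondecreasing in $k$, and a constant
will do if the controls are bounded.

Fix $\xi\in S_k$ and follow the trajectory chosen above until it first meets
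$\overline{N_{k-2}}$. This path lies in $G_k$ and ends in the open set $T_k$. Cut it
into finitely many pieces, each inside one of the neighborhoods $O$, and apply the
chattering lemma and continuous dependence. We obtain a path in $G_k$ from $\xi$ to
$T_k$ made of arcs $\gamma_1,\dots,\gamma_s$, where $\gamma_i$ is an integral curve
of some $f_{j_i}$ lying in $D_{j_i}$. After discarding stationary arcs and
subdividing, we may assume that each $\gamma_i$ is a segment $[0,\tau_i]\times\{0\}$
in local coordinates $(t,z)$ for which $f_{j_i}=\partial/\partial t$.

Pick $4^{-k}<\mu_0<\dots<\mu_s<2\cdot4^{-k}$. For $i=s,s-1,\dots,1$, in this order,
define a smooth function $b_i=\alpha(t)\beta(z)$ with label $j_i$. Here
$0\le\beta\le1=\beta(0)$, while $\alpha$ is supported in $[-\rho,\tau_i+\rho]$ and
\[
0\le\alpha<\mu_i,\qquad \alpha(0)>\mu_{i-1},\qquad
\alpha'>0\ \text{ on }(-\rho,\tau_i].
\]
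We take $\rho$ and the support of $\beta$ so small that $b_i$ has compact support in
$G_k\cap D_{j_i}$, and that the \emph{terminal part} $\{t\ge\tau_i\}$ of this support
lies in $T_k$ if $i=s$, and in $\{b_{i+1}>\mu_i\}$ if $i<s$. Outside the terminal
part, $f_{j_i}b_i>0$ wherever $b_i>0$.

As $\xi$ varies, finitely many of the sets $\{b_1>4^{-k}\}$ cover $S_k$. Collect the
corresponding functions $b_i$ for all $k$. Their supports are locally finite. Since
$G_l$ misses $S_k$ for $l<k-1$, we have $4^{-k}<V\le8\cdot4^{-k}$ on $S_k$, which
gives Condition 1. In particular $V>4\cdot4^{-k}$ on $T_k$. Thus no $b_i$ is active
on its terminal part, which gives Condition 2.
\end{proof}

\begin{lemma}\label{merge}
From a Lyapunov family with compactly supported members one can obtain a Lyapunov
family with exactly one member $w_j$ (possibly zero) for each label $j$. Here $w_j$
is positive only where an original member with label $j$ is positive. For $i\ne j$,
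the members $w_i$ and $w_j$ are adjacent only if two original members with labels
$i$ and $j$ are adjacent.
\end{lemma}

\begin{proof}
Let $w$ and $b$ have the same label $j$, let $b$ have compact support $C$, and take
$\ve$ as in Lemma \ref{margin}. Choose a smooth function $\vartheta$ with
$\vartheta=0$ on $(-\infty,0]$, $0\le\vartheta'\le1$, and $\vartheta'=1$ on
$[\ve/2,\infty)$. Replace the two members by $\tilde w=w+\vartheta(b-w)$. Then
$\tilde w\ge0$, $\tilde w=w$ off $C$, and
\[
\max\{w,b\}-\ve/2\le\tilde w\le\max\{w,b\}.
\]
So $V$ drops by at most $\ve/2$. The differential $d\tilde w$ is a convex combination
of $dw$ and $db$, in which a function has positive weight only if it is within
$\ve/2$ of $\max\{w,b\}$. At a point of $C$ where $\tilde w$ is active, each function
with positive weight is therefore within $\ve$ of the old $V$. The same is true of
any other member at a point of $C$ where it is now active. By Lemma \ref{margin}, the
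new collection is a Lyapunov family, and no new pair of labels has become adjacent.
Now select one member for each label that occurs, absorb the others one at a time,
and use Remark \ref{limit}.
\end{proof}

\begin{lemma}\label{verify}
Let $(w_j)_{j\in J}$ be a Lyapunov family in which $w_j$ has label $j$, and let
$(h,K)$ be an output feedback. Assume that for each compact $C\subseteq\Y$ there is
$L>0$ such that, for all sufficiently small $e$ and all $x\in C$,
\begin{equation}\label{near}
K(h(x)+e)=u^j\quad\text{for some $j$ with}\quad w_j(x)\ge V(x)-L|e|.
\end{equation}
Then $(h,K)$ robustly s-stabilizes (\ref{sys}) to $\A$.
\end{lemma}

\begin{proof}
Let $U=1/V$, with $U=0$ on $\A$. Its open sublevel sets exhaust $\X$ and form a
neighborhood base of $\A$. So it suffices to treat $\cR_1=\{U<r\}$ and
$\cR_2=\{U<R\}$ for $0<r<R$, with $\M=\{U\le2R\}$. Take $L$, and $\ve$ from Lemma
\ref{margin}, for $C=\{r/8\le U\le2R\}$. For $\delta,\kappa\le1$, the controls applied
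from states in $\{U\le R\}$ are uniformly bounded. Hence, for small $\delta$, a
sampling step starting in $\{U\le R\}$ is well defined, and $U$ changes by at most
$r/8$ during it.

Consider a step with $r/4\le U(x(t_i))\le R$, and take $j$ from (\ref{near}). The
step stays in $C$. If $\delta$ and $\kappa$ are small, then $w_j\ge V-\ve$ throughout
the step, the actuator error changes $\frac{d}{dt}w_j(x(t))$ by at most $\ve/2$, and
$L\kappa\le\ve/4$. These choices are uniform, since only finitely many members matter
on $C$. Consequently
\[
V(x(t_{i+1}))\ge w_j(x(t_{i+1}))
\ge V(x(t_i))-L\kappa\,\dl(\pi)+\tfrac{\ve}{2}(t_{i+1}-t_i)
\ge V(x(t_i))+\tfrac{\ve}{4}(t_{i+1}-t_i).
\]
It follows that all sampled states lie in $\{U\le R\}$, and that one of them lies in
$\{U\le r/4\}$ by the time $T=16/(\ve r)+\delta$. From then on the sampled states lie
in $\{U\le r/2\}$, so the solution stays in $\cR_1$.
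\end{proof}

\section{Stabilization from One Output}
\label{sec4}

We can now state the main result.

\begin{theorem}\label{main}
Assume that (\ref{sys}) is GAC to $\A$, that $m\ge3$, and that
$g_1(x),g_2(x),g_3(x)$ are linearly independent for every $x\in\X$. Let
$h_0:\X\to[0,\infty)$ be continuous and proper with $h_0^{-1}(0)=\A$, and let $\ve>0$.
Then (\ref{sys}) is robustly s-stabilized to $\A$ by an output feedback $(h,K)$ with
one output, such that:
\begin{enumerate}
\item $h:\X\to[0,\infty)$ is smooth, $h^{-1}(0)=\A$, and $|h-h_0|<\ve$ on $\X$.
\item $K=0$ on $(-\infty,0]$, and $K$ is piecewise constant, with finitely many jumps,
on each compact subinterval of $(0,\infty)$.
\end{enumerate}
If $\X$ is compact, $K$ can be chosen with at most $2m+2$ nonzero values.
\end{theorem}

The theorem rests on the next lemma, in which $J=\Z$.

\begin{lemma}\label{chain}
Let $(D_j)_{j\in\Z}$ be a locally finite family of open subsets of $\Y$, each with
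compact closure in $\Y$. Assume that whenever $i<j<l$, we have
$D_i\cap D_l\subseteq D_j$, and $f_i,f_j,f_l$ are linearly independent at each point of
$D_i\cap D_l$. If there is a Lyapunov family in which each member $w$ has compact
support in $D_{j(w)}$, then there is a Lyapunov family $(w_j)_{j\in\Z}$ such that $w_j$
has label $j$, $\{w_j>0\}\subseteq D_j$, and $w_i,w_j$ are adjacent only if $|i-j|\le1$.
\end{lemma}

We prove Lemma \ref{chain} with the help of two more lemmas. The first is the
corrugation. It perturbs the zero set of a function so that a second function can
rise steeply along $F_3$ on that set, while hardly decreasing anywhere along $F_1$,
$F_2$ or $F_3$.

\begin{lemma}\label{corr}
Let $F_1,F_2,F_3$ be smooth vector fields, linearly independent at each point of an
open set $\Omega\subseteq\X$. Let $C\subseteq\Omega$ be compact, let
$\nu_0\in C^\infty(\Omega)$, and let $\eta,M>0$. Then there are
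$\varphi,\psi\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{small}
|\varphi|<\eta,\qquad|\psi|<\eta,\qquad F_1\varphi>-\eta,\qquad
F_i\psi>-\eta\quad(i=1,2,3)
\end{equation}
on $\Omega$, and $F_3\psi>M$ on $C\cap\{\nu_0+\varphi=0\}$.
\end{lemma}

\begin{proof}
Each point of $\Omega$ has an open neighborhood $O$, precompact in $\Omega$, carrying a
smooth function $\ell$ with
\begin{equation}\label{ell}
F_1\ell=0,\qquad 1\le F_2\ell\le3,\qquad 1\le F_3\ell\le3 .
\end{equation}
Indeed, by independence we can take a suitable linear function of the transversal
coordinates in a flow box for $F_1$.

Suppose first that $C$ lies in such an $O$. Choose $\chi\in C_c^\infty(O)$ equal to $1$
on an open set $O'\supseteq C$, and $\chi_1\in C_c^\infty(O')$ equal to $1$ on $C$, both
with values in $[0,1]$. Let $L$ bound all the $|F_i\nu_0|$ on $O$. For small
$s\in(0,1)$, the set where $|\cos\theta|\le s$ fills only a small part of a period. So
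we can fix $s$ and a smooth $2\pi$-periodic function $\sigma$ with
\[
\sigma'\ge-\eta/6\ \text{ everywhere},\qquad
\sigma'(\theta)\ge M+\eta\ \text{ when }|\cos\theta|\le s.
\]
Let $\beta$ be smooth, odd and nondecreasing, with $\beta=0$ on $[-s/2,s/2]$ and
$\beta=1$ on $[s,\infty)$. Fix $\Gamma>0$ so large that $\Gamma s\ge4L$ and that
$\mu=4(M+\eta)/(\Gamma s)$ satisfies $\mu L\le\eta/2$. For $r,\rho>0$, set
\begin{align*}
\varphi&=\Gamma r\chi\sin(\ell/r), & \nu&=\nu_0+\varphi,\\
\psi_0&=r\chi\,\sigma(\ell/r), &
\psi_1&=\mu\rho\,\chi_1\,\beta(\cos(\ell/r))\arctan(\nu/\rho),
\end{align*}
and let $\psi=\psi_0+\psi_1$. The term $\psi_0$ handles the crests and troughs of the
corrugation, and $\psi_1$ handles its flanks.

We choose $r$ first. By (\ref{ell}), the functions $\varphi$, $\psi_0$, $F_1\varphi$ and
$F_1\psi_0$ are uniformly $O(r)$, and
\[
F_i\psi_0=\chi\,\sigma'(\ell/r)F_i\ell+O(r)\ge-\eta/2+O(r),\qquad i=2,3.
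\]
Fix $r$ so that all these $O(r)$ terms are less than $\eta/4$ in absolute value. We
also have
\begin{equation}\label{crest}
F_3\psi_0\ge M+\eta\quad\text{on }C\cap\{|\cos(\ell/r)|\le s\}.
\end{equation}

On $O'$ we have $F_i\nu=\Gamma\cos(\ell/r)F_i\ell+F_i\nu_0$. Hence $|F_1\nu|\le L$ there.
At points of $O'$ where $|\cos(\ell/r)|\ge s/2$, both $F_2\nu$ and $F_3\nu$ have the
sign of $\cos(\ell/r)$ and absolute value at least $\Gamma s/2-L\ge\Gamma s/4$. As
$\rho\to0$, uniformly,
\[
\psi_1=O(\rho),\qquad
F_i\psi_1=\mu\chi_1\,\beta(\cos(\ell/r))\,\frac{F_i\nu}{1+\nu^2/\rho^2}+O(\rho),
\]
and the last remainder vanishes where $\nu=0$. Fix $\rho$ so that the $O(\rho)$ terms
are less than $\eta/4$ in absolute value. Then $|F_1\psi_1|<3\eta/4$, while
$F_i\psi_1>-\eta/4$ for $i=2,3$, and
\begin{equation}\label{flank}
F_3\psi_1\ge\mu\Gamma s/4=M+\eta\quad\text{on }
C\cap\{\nu=0\}\cap\{|\cos(\ell/r)|\ge s\}.
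\end{equation}
Adding the estimates for $\psi_0$ and $\psi_1$ gives (\ref{small}). Since $F_3\psi_0$ and
$F_3\psi_1$ both exceed $-\eta$ everywhere, (\ref{crest}) and (\ref{flank}) give
$F_3\psi>M$ on $C\cap\{\nu=0\}$.

In general, write $C=C_1\cup\dots\cup C_N$, with each $C_k$ compact and contained in
one of the sets $O$. For $k=1,\dots,N$, apply the case just proved to $C_k$ and
$\nu_{k-1}$, with $M+\eta$ in place of $M$ and a tolerance $\eta_k\le\eta/N$. Call the
results $\varphi^k,\psi^k$, and put $\nu_k=\nu_{k-1}+\varphi^k$. The function $|\nu_k|$
has a positive lower bound on the compact set $C_k\cap\{F_3\psi^k\le M+\eta\}$. We take
the sum of the later tolerances below that bound. Then $F_3\psi^k>M+\eta$ on
$C_k\cap\{\nu_N=0\}$, and $\varphi=\sum\varphi^k$ and $\psi=\sum\psi^k$ have the required
properties.
\end{proof}

The second lemma inserts a new member between two adjacent ones.

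\begin{lemma}\label{insert}
Let $a,b$ be adjacent, compactly supported members of a Lyapunov family, and put
$Z=E_a\cap E_b$. Let $j$ be a label, and let $D\subseteq\Y$ be an open neighborhood of
$Z$ on which $f_{j(a)},f_{j(b)},f_j$ are pointwise independent. Then we can change $a$
and $b$ on a compact subset of $D\cap\{a>0,\,b>0\}$, and add a member $c$ with label $j$
and compact support in $D$, so as to obtain a Lyapunov family in which:
\begin{enumerate}
\item $a$ and $b$ are not adjacent, and no two old members have become adjacent.
\item Every old member adjacent to $c$ was originally active at some point of $Z$.
\end{enumerate}
The change in $V$ can be made arbitrarily small.
\end{lemma}

\begin{proof}
Choose an open neighborhood $\Omega$ of $Z$, with compact closure in
$D\cap\{a>0,\,b>0\}$, so small that each member active somewhere on $\overline\Omega$ is
active somewhere on $Z$. Let $C\subseteq\Omega$ be a compact neighborhood of $Z$. Take
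$\ve$ as in Lemma \ref{margin} for $\overline\Omega$. By compactness, we can reduce $\ve$
so that the following also hold on $\overline\Omega$:
\begin{itemize}
\item[(i)] $a>\ve$ and $b>\ve$;
\item[(ii)] any point at which both $a$ and $b$ are at least $V-\ve$ lies in $C$;
\item[(iii)] any member that is at least $V-\ve$ at some point is active somewhere on $Z$.
\end{itemize}
Apply Lemma \ref{corr} with $(F_1,F_2,F_3)=(f_{j(a)},f_{j(b)},f_j)$, $\nu_0=a-b$,
$\eta=\ve/4$, and $M>\sup_\Omega|f_jb|$. Replace $a$ and $b$ by
\[
\tilde a=a+\varphi+\psi,\qquad\tilde b=b+\psi .
\]
These are positive on $\overline\Omega$, by (i). Each member, and hence $V$, changes by
less than $\ve/2$. So a member that is now active at $x\in\overline\Omega$ was within
$\ve$ of the maximum at $x$ before the change. By Lemma \ref{margin}, no new adjacencies
arise, and the original derivative of this member along its own field exceeds $\ve$ at
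$x$. By (\ref{small}), that derivative has dropped by less than $\ve/2$. We therefore
still have a Lyapunov family.

Let $\tilde Z$ be the compact set on which $\tilde a$ and $\tilde b$ are both active.
Nothing has changed outside $\Omega$, so $\tilde Z\subseteq\Omega$, and then (ii) gives
$\tilde Z\subseteq C$. Also $\nu_0+\varphi=\tilde a-\tilde b=0$ on $\tilde Z$. Hence
\[
f_j\tilde b=f_jb+f_j\psi>0\quad\text{on }\tilde Z.
\]
Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi^{-1}(1)=\tilde Z$. Since
$d\chi=0$ on $\tilde Z$, we have $f_j(\chi\tilde b)>0$ on $\tilde Z$, and thus on
$\{(1+\tau)\chi\ge1\}$ for small $\tau>0$. Add the member $c=(1+\tau)\chi\tilde b$, with
label $j$. It can be active only where $(1+\tau)\chi\ge1$, so $f_jc>0$ on its active set.
Adding $c$ only shrinks the other active sets. Since $c>\tilde b$ on $\tilde Z$, the
members $\tilde a$ and $\tilde b$ are no longer adjacent. Assertion 2 follows from (iii),
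and the change in $V$ tends to $0$ with $\ve$ and $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Say that an adjacent pair $a,b$ \emph{straddles} $j$ if $j(a)<j<j(b)$. Such a pair is
active at a point of $D_{j(a)}\cap D_{j(b)}\subseteq D_j$. As $D_j$ is precompact in $\Y$,
only finitely many pairs straddle a given $j$. Apply Lemma \ref{insert} to one of them,
with $D=D_{j(a)}\cap D_{j(b)}$. Each member $w$ still has compact support in $D_{j(w)}$.
The number of pairs straddling $j$ goes down, because the new member has label $j$.
After finitely many insertions, all taking place in $D_j$, no pair straddles $j$.

Suppose that some $j'\ne j$ is not straddled before one of these insertions. We claim
that it is not straddled afterwards. By symmetry, let $j'<j$. The member $b$ is active on
all of $Z$ and has label greater than $j'$. Therefore every member active at a point of
$Z$ has label at least $j'$. By Lemma \ref{insert}, the new member is adjacent only to
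such members, and there are no other new adjacencies. This proves the claim.

Now treat $j=0,1,-1,2,-2,\dots$ in turn. Since the $D_j$ are locally finite, Remark
\ref{limit} gives a Lyapunov family in which no integer is straddled. Lemma \ref{merge}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Choice of the controls.} Let $\omega=\ve/3$. Put $\tau_q=q\omega$ for integers
$q\ge1$ and $\tau_q=2^{q-1}\omega$ for $q\le0$. The sets
$O_q=\{\tau_{q-1}<h_0<\tau_{q+1}\}$ are precompact in $\Y$ and form a locally finite open
cover of $\Y$, in which only consecutive sets can meet. We call
$\{q(m+1),\dots,q(m+1)+m\}$ the $q$th \emph{block} of labels, and set $D_j=O_q$ for $j$ in
this block.

Take two simplices in $\R^m$, with vertices $a^0,\dots,a^m$ and $a^{m+1},\dots,a^{2m+1}$,
whose interiors contain the closed unit ball. After a small perturbation, any three of
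these $2m+2$ vertices have linearly independent projections onto the first three
coordinates. Extend $a^j$ to all $j\in\Z$ with period $2m+2$, and let
\[
\hat f_j=a^j_1g_1+a^j_2g_2+a^j_3g_3 .
\]
Any three of these fields with labels distinct modulo $2m+2$ are independent at every
point. There are only finitely many such triples of fields. So there is a continuous
$\gamma:\X\to(0,\infty)$ such that each triple remains independent at $x$ when its vectors
are perturbed by less than $\gamma(x)$.

Write $t_+=\max\{t,0\}$. Let $\bar B_q$ be the supremum of the function $B$ of Lemma
\ref{exist} on the compact set $\X_q=\{h_0\le\tau_{q_++1}\}\supseteq O_q$. For $j$ in the
$q$th block, set
\[
u^j=(\Lambda_qa^j_1,\ \Lambda_qa^j_2,\ \Lambda_qa^j_3,\
\bar B_qa^j_4,\dots,\bar B_qa^j_m),
\]
where $\Lambda_q\ge\bar B_q$ is so large that, for all $j$ in the block,
\[
\Bigl|\frac{f_j}{\Lambda_q}-\hat f_j\Bigr|
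=\frac1{\Lambda_q}\Bigl|g_0+\bar B_q\sum_{i\ge4}a^j_ig_i\Bigr|<\gamma
\quad\text{on }\X_q .
\]
We use one value of $\Lambda_q$ for all $q\le0$. If $\X$ is compact, we replace every $\X_q$
by $\X$ and use one value for all $q$, so that there are only $2m+2$ different controls.

The convex hull of the controls in the $q$th block contains the ball of radius
$\bar B_q$, so Lemma \ref{exist} applies. If $i<j<l$ and $D_i\cap D_l\ne\emptyset$, the three
labels lie in the union of two consecutive blocks. Hence $D_j$ equals $D_i$ or $D_l$, the
labels are distinct modulo $2m+2$, and $f_i,f_j,f_l$ are independent on $D_i\cap D_l$. Lemma
\ref{chain} now gives a Lyapunov family $(w_j)_{j\in\Z}$ in which only consecutive members
can be adjacent.

\emph{A smooth numbering of the regions.} Each point of $\Y$ lies either in one of the open
sets $P_j$ on which $w_j$ is the only active member, or in one of the disjoint closed sets
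$Z_j=E_{w_j}\cap E_{w_{j+1}}$. Let $\Omega_j$ be an open neighborhood of $Z_j$ on which
$|w_{j+1}-w_j|<1/2$ and no member other than $w_j,w_{j+1}$ is active. Using a partition of
unity subordinate to the cover formed by all the $P_j$ and $\Omega_j$, glue the functions
\[
j\ \text{ on }P_j,\qquad j+\tfrac12+w_{j+1}-w_j\ \text{ on }\Omega_j
\]
into a smooth function $H:\Y\to\R$. At a point of $P_j$, each of the glued functions defined
there has its value in $(j-\frac12,j+\frac12)$. The only set of the cover that meets $Z_j$ is
$\Omega_j$, so
\begin{equation}\label{H}
H=j+\tfrac12+w_{j+1}-w_j\quad\text{and}\quad V=\max\{w_j,w_{j+1}\}\quad\text{near }Z_j .
\end{equation}
Thus $w_j$ is active at $x$ if and only if $|H(x)-j|\le\frac12$, and
$Z_j=H^{-1}(j+\frac12)$.

If a member from the $q$th block is active at $x$, then $x\in O_q$ and
$|H(x)/(m+1)-q|<1$. It follows that $H(x)\to-\infty$ as $x\to\A$. Since
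$|h_0/\omega-q_+|<1$ on $O_q$, it also follows that
\begin{equation}\label{close}
\bigl|h_0-\omega H_+/(m+1)\bigr|<2\omega\quad\text{on }\Y.
\end{equation}

\emph{The output and the feedback.} Let $\Theta_0$ be smooth and nondecreasing on $\R$, zero on
$(-\infty,0]$, and within $\omega/2$ of $\omega t_+/(m+1)$. Let $\vartheta(t)=e^{-1/t}$ for $t>0$
and $\vartheta(t)=0$ otherwise, and put
\[
\Theta(t)=\Theta_0(t)+\sum_{k\ge0}\ve_k\vartheta(t+k),\qquad
h=\Theta\circ H\ \text{ on }\Y,\qquad h=0\ \text{ on }\A.
\]
The functions $\Theta_0\circ H$ and $\vartheta(H+k)$ vanish near $\A$, so they extend smoothly to
$\X$. Choose $\ve_k>0$ decreasing so fast that $\sum\ve_k<\omega/2$ and that the series for
$\Theta$ and for $h$ converge, with all derivatives, uniformly on compact subsets of $\R$ and of
$\X$. Then $h$ is smooth, $\Theta$ is an increasing diffeomorphism of $\R$ onto $(0,\infty)$, and
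$|h-h_0|<\ve$ by (\ref{close}). Define
\[
K(y)=u^j\ \text{ for }\Theta(j-\tfrac12)\le y<\Theta(j+\tfrac12),\qquad
K(y)=0\ \text{ for }y\le0 .
\]
This function is locally bounded, because the $u^j$ with $j\le0$ take finitely many values.

We finish by checking (\ref{near}) on a compact set $C\subseteq\Y$. For small $e$ and $x\in C$, we
have $h(x)+e>0$ and $|\Theta^{-1}(h(x)+e)-H(x)|\le L|e|$, with $L$ depending only on $C$. So
$K(h(x)+e)=u^j$ with $|H(x)-j|\le\frac12+L|e|$, and only finitely many $j$ occur. If $w_j$ is
active at $x$, there is nothing to prove. Suppose instead that $0<H(x)-j-\frac12\le L|e|$. Since
$Z_j=H^{-1}(j+\frac12)$ and $C$ is compact, for small $e$ the point $x$ lies in the neighborhood
of $Z_j$ where (\ref{H}) holds. Therefore
\[
V(x)-w_j(x)=w_{j+1}(x)-w_j(x)=H(x)-j-\tfrac12\le L|e|.
\]
The case $H(x)<j-\frac12$ is the same, with $Z_{j-1}$ in place of $Z_j$. The theorem follows from
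Lemma \ref{verify}.
\end{proof}

\section{Illustrations and the Planar Obstruction}
\label{sec5}

Consider first a rigid body with inertia matrix $\mathbb J$ and three control torques:
\[
\dot Q=Q\widehat\omega,\qquad \mathbb J\dot\omega=\mathbb J\omega\times\omega+u,\qquad
(Q,\omega)\in SO_3\times\R^3,\quad u\in\R^3,
\]
where $\widehat\omega z=\omega\times z$. Every smooth curve $Q(t)$ is produced by some torque. By
braking and then turning along a shortest geodesic, one sees that the system is GAC to
$\A=\{(I,0)\}$. The state space is not contractible, so there is no continuous global
stabilizer, even when all six state variables are measured. The input fields are independent,
however. By Theorem \ref{main}, the body is robustly s-stabilized from the current reading of one
smooth output, which can be taken uniformly as close as we like to
$h_0=\operatorname{tr}(I-Q)+\omega\cdot\mathbb J\omega$.

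Our second example is the integrator. It shows that Theorem \ref{main} is false for two
independent inputs.

\begin{theorem}\label{plane}
The system $\dot x=u$ on $\R^n$ is s-stabilized to $\{0\}$ by some output feedback $(h,K)$ that has
one output of class $C^1$, satisfies $K(h(0))=0$, and tolerates sensor errors, if and only if
$n\ne2$.
\end{theorem}

\begin{proof}
For $n=1$, take $h(x)=x$ and $K(y)=-y$. For $n\ge3$, apply Theorem \ref{main} with $h_0(x)=|x|$.
Suppose that $n=2$ and that such a pair exists. We may assume $h(0)=0$. Any other zero of $h$
would be a rest point of the closed loop, so there is none. Since $\R^2\setminus\{0\}$ is
connected, we may assume that $h>0$ there. Let $I=h(\R^2\setminus\{0\})$. For $c\in I$, let
$\cV(c)$ be the compact set of all limits of sequences $K(c_k)$ with $c_k\to c$, where $c_k=c$ is
allowed. In Steps 1 and 2 we prove that
\begin{equation}\label{half}
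0\notin\conv\cV(c)\quad\text{for all }c\in I .
\end{equation}
Assume that (\ref{half}) fails for some $c$.

\emph{Step 1. For each $x_0\in h^{-1}(c)$, some $v\in\cV(c)$ satisfies $\nabla h(x_0)\cdot v>0$.}
Write $0=\sum_{k=1}^N\lambda_kv_k$ with $\lambda_k>0$ and $v_k\in\cV(c)$. If the assertion fails at
$x_0$, then $\nabla h(x_0)\cdot v_k=0$ for all $k$. Take $\cR_1\subseteq\cR_2$ with
$x_0\in\cR_2\setminus\overline{\cR_1}$, and the corresponding $\delta,T,\kappa$. For small $\tau>0$,
choose $c_k$ with $|c_k-c|\le\tau^2$ and $|K(c_k)-v_k|\le\tau^2$. Starting at $x_0$, apply
$K(c_1),\dots,K(c_N)$ cyclically, for times $\lambda_1\tau,\dots,\lambda_N\tau$. On $[0,T]$ we have
$x(t)-x_0=O(\tau)$ and $\nabla h(x_0)\cdot(x(t)-x_0)=O(\tau^2)$. Hence $h(x(t))-c_k=o(\tau)$,
uniformly. For small $\tau$, this path is therefore the initial part of a $\pi$-solution with
$\du(\pi)<\delta$ and with sensor errors at most $\kappa\,\dl(\pi)=\kappa\tau\min_k\lambda_k$. But
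$x(T)\notin\cR_1$, a contradiction.

\emph{Step 2. A suitable partition keeps the state in $\{h>c/2\}$.} By Step 1, $\nabla h\ne0$ on
$h^{-1}(c)$, and there is a point $\xi$ with $h(\xi)>c$. Take $\cR_1\subseteq\{h<c/2\}$ and
$\cR_2\supseteq\cR_1\cup\{\xi\}$, and the corresponding $\M$ and $\delta$. By compactness, there is
$\gamma>0$ such that $\max_{v\in\cV(c)}\nabla h(x)\cdot v\ge2\gamma$ for all
$x\in\M\cap h^{-1}(c)$. By uniform continuity, there are $\tau\in(0,\delta)$ and $\rho>0$ such that,
for each such $x$ and each maximizing $v$,
\begin{equation}\label{push}
h(y+tv')\ge h(y)+\gamma t\quad\text{whenever }|y-x|<\rho,\ \ |v'-v|<\rho,\ \ 0\le t\le\tau .
\end{equation}

We build an error free solution from $\xi$ in rounds, each starting at a sampling time at which
$h>c$. From there, continue provisionally with steps of length $\tau$. The solution stays in $\M$
and must enter $\{h<c\}$. Let $t^+$ be the infimum of the times in this round at which $h<c$, and
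let $t^-$ be the supremum of the earlier times at which $h>c$. On $[t^-,t^+]$ the solution is a
polygonal path, possibly a single point, inside $h^{-1}(c)$. The unit vector
$\nabla h/|\nabla h|$ is continuous along this path and orthogonal to each edge, so it is constant
along the path. Hence one vector $v\in\cV(c)$ is maximizing at both $x(t^-)$ and $x(t^+)$.

For every small $\theta>0$, the values of $h(x(t))$ on $[t^--\theta,t^-]\cup[t^+,t^++\theta]$ cover a
neighborhood of $c$. By the definition of $\cV(c)$, there is thus a time $t'$ in this set for which
$c'=h(x(t'))$ satisfies $c'>c-\gamma\tau$ and $|K(c')-v|<\rho$. We take $\theta$ so small that
$x(t')$ is within $\rho$ of $x(t^-)$ or $x(t^+)$, and that $h>c/2$ up to time $t'$. Discard the
provisional solution after $t'$, make $t'$ a sampling time, and hold $K(c')$ for time $\tau$. By
(\ref{push}), $h$ stays at least $c'$ during this step and ends above $c$. This completes the round.

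Each round lasts at least $\tau$ and contains finitely many sampling times. We obtain a partition
with $\du(\pi)<\delta$ whose error free solution never enters $\cR_1$. This contradiction proves
(\ref{half}).

\emph{Step 3. A closed transversal.} By (\ref{half}) and separation, each $c\in I$ admits a vector
whose inner product with $K(c')$ is at least $1$ for all $c'$ near $c$. A partition of unity gives a
continuous map $z:I\to\R^2\setminus\{0\}$ with $z(c)\cdot K(c)\ge1$ on $I$. Now let $\cR_1$ and $\cR_2$
be the open discs of radii $1$ and $2$, take the corresponding $\M$ and $\delta$, and let $c_0\in I$ be
the minimum of $h$ on $\M\setminus\cR_1$. The vector field
\[
\zeta(x)=z(\max\{h(x),c_0\})
\]
is continuous and nowhere zero on $\R^2$. Put $k=\zeta/|\zeta|^2$ on $\cR_1$ and $k=K\circ h$
elsewhere. On $\M$, the map $k$ is bounded and $\zeta\cdot k\ge1$.

For small $\tau<\delta$, consider the polygon with vertices $x_0=0$ and $x_{i+1}=x_i+\tau k(x_i)$. An
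edge starting in $\cR_1$ stays in $\cR_2\subseteq\M$. After leaving $\cR_1$, the polygon is an error
free solution starting in $\cR_2$ until its next vertex in $\cR_1$. So the whole polygon stays in $\M$.
By uniform continuity, for small $\tau$ we have $\zeta(y)\cdot k(x_i)\ge1/2$ at every point $y$ of
every edge $[x_i,x_{i+1}]$. Fix such a $\tau$.

The sequence of vertices is bounded, so there are $i<l$ with $x_l$ arbitrarily close to $x_i$.
Replacing $x_l$ by $x_i$ gives a closed polygon on each closed edge of which the direction of travel
has positive inner product with $\zeta$. This property survives small changes of the vertices. We may
therefore put the vertices in general position and extract a simple closed subloop with the same
property. At each corner of the subloop, the tangent turns through its exterior angle inside the half
plane $\{v:\zeta\cdot v>0\}$. Hence the winding number of $\zeta$ along the subloop equals the turning
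number of the subloop, which is $\pm1$ by Hopf's Umlaufsatz \cite{H35}. But a nowhere zero field on
$\R^2$ has winding number $0$ along every loop. This contradiction proves the theorem.
\end{proof}

Step 3 is the classical argument that a nonsingular foliation of the plane has no closed transversal.
The role of the scalar output is to supply the field $\zeta$.

\begin{remark}\label{rkcont}
Discontinuity of $K$ is essential in Theorem \ref{main}. Suppose that $h:\R^n\to\R^p$ and $K$ are
continuous, that $n\ge2$, and that the origin is asymptotically stable for $\dot x=K(h(x))$ in the
classical sense. Then $K\circ h$ maps small spheres about $0$ into $\R^n\setminus\{0\}$ with degree
$(-1)^n$ (see \cite{KZ84}). This map factors through the open set $\{K\ne0\}\subseteq\R^p$, whose
homology in degree $n-1$ vanishes if $p<n$. Hence $p\ge n$.
\end{remark}

\section{Further Extensions}
\label{sec6}

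If nothing is assumed about the rank of the input fields, the number of outputs needed can grow with
the number of inputs. For systems that are GAC with bounded controls, which include all GAC systems on
compact manifolds, we can give the exact worst case.

\begin{theorem}\label{general}
If (\ref{sys}) is GAC to $\A$ with bounded controls, then it is robustly s-stabilized to $\A$ by an
output feedback with $m$ smooth outputs. For each $m\ge2$, the system
\begin{equation}\label{ray}
\dot x=(u\cdot x)\,x,\qquad x\in\R^m,\quad u\in\R^m,
\end{equation}
is GAC to $\{0\}$ with bounded controls, but no output feedback with fewer than $m$ outputs
s-stabilizes it.
\end{theorem}

\begin{proof}
Take the function $B$ of Lemma \ref{exist} to be constant, and let $u^0,\dots,u^m$ be the vertices of a
simplex containing the ball of radius $B$. Lemmas \ref{exist} and \ref{merge}, with $D_j=\Y$, give a
Lyapunov family $w_0,\dots,w_m$. Let $(\chi_k)$ be a smooth partition of unity on $\Y$ with compact
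supports, and let $\theta=\sum\ve_k\chi_k$. If the $\ve_k>0$ decrease fast enough, then
\[
h=\theta\,(w_1-w_0,\dots,w_m-w_0),
\]
extended by $0$ on $\A$, is smooth on $\X$. For $y\in\R^m$, put $y_0=0$ and $K(y)=u^j$, where $j$ is the
least index in $\{0,\dots,m\}$ that maximizes $y_j$. The index selected at $y=h(x)+e$ satisfies
$w_j(x)\ge V(x)-2|e|/\theta(x)$, so Lemma \ref{verify} applies.

For (\ref{ray}), the constant control $\uc_\xi=-\xi/|\xi|$ gives $\frac{d}{dt}|x|=-|x|^2$. With $\uc_0=0$,
this proves GAC with bounded controls. Suppose that $(h,K)$ is an s-stabilizer with fewer than $m$
outputs. By the Borsuk--Ulam theorem, $h(\xi)=h(-\xi)$ for some unit vector $\xi$. Replacing $\xi$ by
$-\xi$ if necessary, we have $K(h(\xi))\cdot\xi\ge0$. Take $\delta$ for the open balls of radii $1$ and $2$,
and let $0<\tau<\delta$. Solutions from $\xi$ stay on the ray through $\xi$, and $|x|\ge1$ during a first
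step of length $\tau$. Continue with steps of length $\tau$. The solution must enter the open unit ball,
so there is a first time $t\ge\tau$ with $x(t)=\xi$. Make this a sampling time and repeat. The resulting
error free solution is periodic and never enters the open unit ball, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{main} is an existence result in which the output is part of the design. The output is close
to $h_0$ only in the uniform sense, and the corrugations can make its derivatives large. We give no
estimates for $\delta$ and $\kappa$. We have also assumed smooth vector fields, whereas \cite{MKS04} allows
locally Lipschitz ones.
\end{remark}

\begin{remark}
Two questions about two independent inputs remain open here. First, the proof of Theorem \ref{plane} uses
both the condition $K(h(0))=0$ and the tolerance of sensor errors, and we do not know whether either can be
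dropped. Second, its last step is planar, so it says nothing about systems such as Brockett's nonholonomic
integrator, where the bracket of the two input fields provides a third direction. That system is GAC with
bounded controls, so Theorem \ref{general} stabilizes it with two smooth outputs. We do not know whether
one is enough.
\end{remark}

\end{document}
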